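\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EN}{\mathbb{E}_N}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rg}{R_\gamma}
\newcommand{\Ra}{R_\alpha}
\newcommand{\Rb}{\overline{R}_\gamma}
\newcommand{\U}{\mathcal{U}}

\title{\scshape A Dimension-Free Product Rate\\ for DML with Many Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

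\begin{document}
\maketitle

\begin{abstract}
Guarantees for joint inference with debiased machine learning (DML) assume that all $p$ nuisance estimates are accurate at once. Learning theory often supplies less: a bound $R(s)$ on the root mean squared error of one fit from $s$ observations. Block medians close this gap, but replace $R(n)$ by $R(n/\log p)$. We show that this loss can be removed from the product-rate term when the outcomes share a treatment. Consider $p$ effects of $q$ distinct treatments, with bounded outcomes and Riesz representers. For learning curves that decay polynomially more slowly than the parametric rate, and under a mild consistency condition, the minimax simultaneous error at confidence $1-\delta$ has order
\[
\sqrt{\frac{\log(p/\delta)}{n}}+\Ra\Big(\frac{n}{\log(q/\delta)}\Big)\,\Rg\Big(\frac{n}{\log(q/\delta)}\Big).
\]
It is attained by calibrating one set of weights per treatment against fits of all its outcomes at several sample sizes. Estimators that handle the outcomes separately pay $\Rg(n/\log p)$ in the worst case, even with one treatment. For continua of outcomes the gap is polynomial in $n$. With sup-norm entropy exponent $v\le1$ and learning exponents $a\le1/3$ and $b\le1/2$, our estimator is uniformly equivalent to the oracle when $a+b>1/2$. Separate estimation needs $a/(1+av)+b\ge1/2$ to guarantee a $\sqrt n$ rate.
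\end{abstract}

\section{Introduction}

Observational studies often report the effect of one treatment on many outcomes. Debiased machine learning \citep{dml} estimates these effects from two kinds of nuisance parameters. Each outcome has its own regression function $\gamma_{0j}$, and all outcomes share the inverse propensity weight, or Riesz representer, $\alpha_0$. The leading bias is bounded by the product of the errors in estimating the two.

\citet{qm} bounds the finite-sample error of the Gaussian approximation to the resulting sup-$t$-statistic. That paper builds on the scalar bounds of \citet{cns} and the asymptotic theory of \citet{bcfh} and \citet{bccw}. The number $p$ of parameters enters its bounds only through logarithms. However, part of the cost of dimension sits in a hypothesis: the estimates must satisfy $\|\hat\gamma_j-\gamma_{0j}\|_{P,2}\le\mathcal R_n$ \emph{for all $j$ at once}. This is a statement about the worst of $p$ fits. What is known about a flexible learner is frequently a bound in expectation \citep[e.g.,][]{gkkw,kt},
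\begin{equation}\label{eq:curve}
\E\|\hat\gamma_j-\gamma_{0j}\|_{P,2}^2\le \Rg(s)^2\quad\text{when $\hat\gamma_j$ is trained on $s$ observations.}
\end{equation}
A union bound then controls the worst fit only at the level $\sqrt p\,\Rg(n)$. The usual repair is to train on about $\log p$ disjoint blocks and take a median \citep{minsker,hs}, which gives $\Rg(n/\log p)$. It is natural to ask whether joint inference really has to divide the training sample by $\log p$.

This paper shows that, in the product-rate term, the answer depends on the number of \emph{treatments} and not on the number of outcomes. Throughout, outcomes and Riesz representers are bounded. The learners are black boxes that satisfy \eqref{eq:curve}, and its analogue for $\alpha_0$, at the true distribution only. The outcomes need not be related to each other in any way.

Section \ref{sec:many} treats finitely many outcomes. Suppose that $\Rg(s)$ decays no faster than $s^{-a}$ for some $a<1/2$, and $\Ra(s)$ no faster than $s^{-1/2}$. For one treatment and a fixed confidence level, we construct an estimator whose product-rate term has order $\Ra(n)\Rg(n)$ simultaneously for all $p$ outcomes. This is the term one would obtain for a single outcome. We derive a finite-sample Gaussian approximation and, under a mild consistency condition, the minimax rate for any number of treatments. We also prove that pooling is necessary: in the worst case, an estimator that looks at one outcome at a time incurs an error of order $\Ra(n)\Rg(n/\log p)$.

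Section \ref{sec:cont} treats continua of outcomes, for which the effective $\log p$ is a power of $n$. Under the restrictions on entropy and rates stated there, we obtain a functional central limit theorem under the usual scalar rate condition. This covers a range of rates in which no outcome-by-outcome estimator can guarantee $\sqrt n$-consistency.

We do not try to make all $p$ regressions accurate at the rate $\Rg(n)$. The idea is that, if the current weights are biased for \emph{some} outcome, then a fresh fit of that one outcome is likely to reveal it. No union bound is needed for this. Correcting the weights reduces their distance to $\alpha_0$, and all outcomes draw on this same finite distance. Most corrections can be found from small training samples, so one pass through the data is enough.

\paragraph{Related literature}
For a scalar parameter and given nuisance estimates, optimality of the product rate is due to \citet{bkw} and \citet{js}. \citet{gu} and \citet{cs} improve on ordinary DML for a scalar target by using more information about the learner. \citet{rs} obtain simultaneous bounds for statistics averaged over subsamples, with subsample sizes at most of order $n/\log(pn)$. Gaussian approximation of the oracle statistic without eigenvalue conditions is now available at nearly $\sqrt n$ rates \citep{cckk26,lm}, and we use the first of these results.

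The components of our estimator have well-known sources. The greedy step and its energy argument come from matching pursuit \citep{mz} and multicalibration \citep{hkrr}. \citet{kim} use multicalibration to make one regression serve many target populations. In-sample weights that do not use the outcomes appear in \citet{aiw} and \citet{hw}. Those methods balance or audit a \emph{specified} function class, and no such class is available here. Random telescoping across sample sizes is borrowed from multilevel Monte Carlo \citep{giles,rg}. Our contribution is to combine these tools so that bounds in expectation for single outcomes yield a bias bound that is uniform over outcomes, and to show that the result is sharp. The lower bounds adapt the random-sign mixtures of \citet{robins}.

\paragraph{Notation}
We write $\|f\|_{P,2}$ and $\|f\|_\infty$ for the $L^2(P)$ and sup norms, and $\mathbb E_n$ for the full-sample average. For an evaluation fold of size $N$, $\EN$ is the average over that fold, $\langle f,g\rangle_N=\EN[fg]$, and $\|f\|_N^2=\langle f,f\rangle_N$. Unless stated otherwise, $C$ and the constants implicit in $\lesssim$ depend only on the bound $M$ below. Learners and functionals are assumed jointly measurable.

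\section{Linear Functionals of Many Regressions}\label{sec:many}

We observe $n$ i.i.d.\ copies of $(W,Y_1,\dots,Y_p)\sim P$. The targets are
\[
\theta_{0j}=\E_P[m_j(W,\gamma_{0j})],\qquad \gamma_{0j}(W)=\E_P[Y_j\mid W],\qquad j=1,\dots,p.
\]

\begin{assumption}[Bounded linear functionals]\label{ass:lin}
The list $m_1,\dots,m_p$ contains at most $q\le p$ distinct functionals. Each $f\mapsto m_j(w,f)$ is linear on bounded measurable functions. For a known $M\ge1$,
\[
|Y_j|\le1,\qquad |m_j(w,f)|\le M\|f\|_\infty,\qquad \|m_j(\cdot,f)\|_{P,2}\le M\|f\|_{P,2}.
\]
The Riesz representer $\alpha_{0j}$, defined by $\E_P[m_j(W,f)]=\E_P[\alpha_{0j}(W)f(W)]$, satisfies $\|\alpha_{0j}\|_\infty\le M$.
\end{assumption}

\begin{example}[One treatment, many outcomes]
Let $W=(D,X)$ with $D$ binary, and let $m_j(W,f)=f(1,X)-f(0,X)$. Under unconfoundedness, $\theta_{0j}$ is the average treatment effect (ATE) on $Y_j$. If the outcomes lie in $[-1,1]$ and the propensity score is bounded away from $0$ and $1$, then Assumption \ref{ass:lin} holds with $q=1$. A study of several binary treatments has one functional for each treatment.
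\end{example}

\begin{assumption}[Learning curves]\label{ass:curve}
There is one learner for each regression and one for the representer of each distinct functional. From $s\le n$ i.i.d.\ draws from $P$, and possibly independent randomization, they return functions $\check\gamma_j$ and $\check\alpha_j$, bounded by $1$ and $M$, such that for every $j$
\[
\E\|\check\gamma_j-\gamma_{0j}\|_{P,2}^2\le\Rg(s)^2,\qquad \E\|\check\alpha_j-\alpha_{0j}\|_{P,2}^2\le\Ra(s)^2 .
\]
Here $\Rg$ and $\Ra$ are nonincreasing functions on $(0,\infty)$.
\end{assumption}

The fits can always be made bounded by clipping. The curves need not be known. We call them \emph{regular} if they take values in $(0,1]$, $s^{1/2}\Ra(s)$ is nondecreasing, and $s^a\Rg(s)$ is nondecreasing for some $a\in(0,1/2)$.

\paragraph{The estimator}
Fix $\delta\in(0,1/2]$, suppose that $n=3N$, and set
\[
\ell=\lceil\log(30q/\delta)\rceil,\qquad L=\lceil\log(30p/\delta)\rceil,\qquad \eps=\sqrt{L/N},\qquad\lambda=20M\eps .
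\]
Let $K\ge0$ be the least integer with $2^K\ell\ge L$. For $k=0,\dots,K$ define
\[
x_k=\frac{N}{16\cdot 2^k\ell},\qquad s_k=\lceil x_k\rceil,\qquad \pi_k=\frac{2^k}{S(k+1)^2},\qquad\text{where } S=\sum_{k=0}^K\frac{2^k}{(k+1)^2},
\]
and let $T=\lceil\ell S\rceil$. Split the sample into a \emph{pilot} fold, a \emph{direction} fold and an \emph{evaluation} fold, each of size $N$. For each distinct functional $m$, with $J=\{j:m_j=m\}$, proceed as follows.

\begin{enumerate}
\item \emph{Pilots.} Let $\tilde\alpha$ be the pointwise median of the representer fits on $8\ell$ disjoint blocks of the pilot fold, each of size $\lfloor N/(8\ell)\rfloor$. For $j\in J$, define $\tilde\gamma_j$ in the same way with $8L$ blocks.

\item \emph{Directions.} Draw levels $k_1,\dots,k_T$ i.i.d.\ from $\pi$, and redraw the whole sequence until $\sum_t s_{k_t}\le N$. Cut consecutive blocks $B_t$ of sizes $s_{k_t}$ from the direction fold. For $j\in J$, put
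\[
h_{tj}=\begin{cases}\check\gamma_j[B_t]-\check\gamma_j[\text{first $s_{k_t+1}$ observations of }B_t],&k_t<K,\\ \check\gamma_j[B_t]-\tilde\gamma_j,&k_t=K,\end{cases}
\]
where brackets show the training data. Let $\phi_{tj}=h_{tj}/(\|h_{tj}\|_N+\eps)$.

\item \emph{Calibration.} Start from $\alpha^{(0)}=\tilde\alpha$. In round $t=1,\dots,T$, compute the imbalances
\[
c_{tj}=\EN\big[m(W,\phi_{tj})-\alpha^{(t-1)}(W)\phi_{tj}(W)\big],\qquad j\in J.
\]
Let $j_t$ maximize $|c_{tj}|$, and set
\[
\alpha^{(t)}=\alpha^{(t-1)}+\eta_t\phi_{tj_t},\qquad \eta_t=\operatorname{sign}(c_{tj_t})\,(|c_{tj_t}|-\lambda)_+ .
\]

\item \emph{Estimation.} With $\hat\alpha=T^{-1}\sum_{t=0}^{T-1}\alpha^{(t)}$, compute
\begin{equation}\label{eq:est}
\EN\big[m(W,\tilde\gamma_j)+\hat\alpha(W)(Y_j-\tilde\gamma_j(W))\big],\qquad j\in J.
\end{equation}
\end{enumerate}
The estimator $\hat\theta_j$ is the average of \eqref{eq:est} over the three cyclic assignments of roles to folds. Each learner is called $O(L)$ times, on samples of total size $O(n)$.

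We compare $\hat\theta_j$ with the oracle estimator
\[
\bar\theta_j=\mathbb E_n[\psi_j],\qquad \psi_j=m_j(W,\gamma_{0j})+\alpha_{0j}(W)(Y_j-\gamma_{0j}(W)).
\]
Let $\sigma_j^2=\mathrm{Var}(\psi_j)$. When these variances are positive, let $Z$ be a centered Gaussian vector whose covariance is the correlation matrix of $(\psi_j)_{j\le p}$. This matrix may be singular.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{ass:lin} and \ref{ass:curve} hold and $n\ge96L$. Let $\Delta=\Delta_1+\Delta_2$, where
\begin{align*}
\Delta_1&=\Ra(x_0)\,\Rb,\qquad\qquad \Rb^2=\sum_{k=0}^K\frac{(k+1)^2}{2^k}\Rg(x_k)^2,\\
\Delta_2&=\eps\big\{\Ra(x_0)+(K+1)(\Rg(x_K)+\eps)\big\}.
\end{align*}
\begin{enumerate}[(i)]
\item With probability at least $1-\delta$, $\ \max_{j\le p}|\hat\theta_j-\bar\theta_j|\le C\Delta$.
\item If also $\min_j\sigma_j\ge1/M$, then, with $g=\E\max_j|Z_j|\le\sqrt{2\log(2p)}$,
\[
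\sup_{t\in\mathbb R}\Big|\PP\Big(\max_{j\le p}\frac{\sqrt n|\hat\theta_j-\theta_{0j}|}{\sigma_j}\le t\Big)-\PP\Big(\max_{j\le p}|Z_j|\le t\Big)\Big|\le Cg\sqrt n\,\Delta+\delta .
\]
\item For regular curves, $\Delta_1\le C_a\Ra(n/\ell)\Rg(n/\ell)$, where $C_a$ depends only on $a$. This bound does not involve $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}; we outline the argument here. The bias for outcome $j$ is the inner product of $\hat\alpha-\alpha_{0j}$ with $\gamma_{0j}-\tilde\gamma_j$. Up to an error of size $\Rg(x_0)$, the second factor is the sum over levels of the \emph{expected} directions. By Cauchy--Schwarz, the contribution of each level is controlled by two quantities. One is the mean square size of the direction for outcome $j$, which Assumption \ref{ass:curve} bounds. The other is the expected progress of a calibration round at that level. The maximum over outcomes enters only the second quantity, and total progress cannot exceed $\|\tilde\alpha-\alpha_{0j}\|_N^2$. This gives $\Delta_1$. The term $\Delta_2$ collects the sampling noise of the evaluation fold.
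\end{proof}

\begin{remark}[On the two terms]
The term $\Delta_2$ is the oracle rate $\sqrt{L/n}$ times a factor in which the learning errors are added, not multiplied. Since $K+1\lesssim\log L$ and $x_K\ge n/(96L)$, it is of smaller order than the oracle rate under conditions close to mere consistency. For curves at the parametric boundary $a=1/2$, the bound in (iii) holds with $C_a$ replaced by $C(K+1)^{3/2}$. At a fixed $\delta$ this is a power of $\log\log p$.
\end{remark}

To show that the bound is sharp, define
\[
\mathfrak r=\sqrt{\frac{\log(p/\delta)}{n}}+\Ra\Big(\frac{n}{\log(q/\delta)}\Big)\Rg\Big(\frac{n}{\log(q/\delta)}\Big).
\]
Call an estimator $\check\theta$ \emph{separable} if each $\check\theta_j$ depends only on $(W_i,Y_{ij})_{i\le n}$ and on independent randomization. Suppose each regression is fitted from its own outcome and the representer from $W$. Then ordinary DML is separable, and it remains so after block medians, subsample averaging or higher-order corrections are applied outcome by outcome.

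\begin{theorem}\label{thm:lower}
Let the curves be regular, $\delta\le1/8$, and $\log(p/\delta)\le n$. There is an absolute constant $c>0$ with the following properties.
\begin{enumerate}[(i)]
\item There are functionals, learners and a family $\mathcal P$ of distributions, satisfying Assumptions \ref{ass:lin} and \ref{ass:curve} with $M=3$, such that every estimator obeys
\[
\sup_{P\in\mathcal P}\PP_P\Big(\max_j|\check\theta_j-\theta_{0j}|\ge c\,\mathfrak r\Big)\ge\delta .
\]
\item If $p\ge2$, there are functionals, learners and a family satisfying the same assumptions, with $q=1$ and $|Y_j|\le\Rg(n/\log p)$, such that every separable estimator obeys
\[
\sup_{P\in\mathcal P}\PP_P\Big(\max_j|\check\theta_j-\theta_{0j}|\ge c\,\Ra(n)\Rg(n/\log p)\Big)\ge\frac13 .
\]
\end{enumerate}
In both parts the targets are ATEs, and the estimator may know $\mathcal P$ and the learners.
\end{theorem}

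\begin{proof}
See Appendix \ref{app:lower}. The nuisance functions contain a random sign pattern that ordinary observations cannot detect, but that rare observations reveal. Each learner is accurate in expectation, yet one of the many problems may receive no revealing observation.
\end{proof}

\begin{corollary}[Minimax rate]\label{cor:minimax}
Let the curves be regular, $M\ge3$ and $\delta\le1/8$. Run the estimator with $\delta/2$ in place of $\delta$, and suppose that $n\ge96L$ and $(K+1)(\Rg(x_K)+\eps)\le1$. Under Assumptions \ref{ass:lin} and \ref{ass:curve}, $\max_j|\hat\theta_j-\theta_{0j}|\le C_{M,a}\,\mathfrak r$ with probability at least $1-\delta$. No estimator can guarantee a smaller order of error under these assumptions.
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:main}(i) and (iii) with Hoeffding's inequality for $\bar\theta_j-\theta_{0j}$. By regularity, constant factors in the arguments of the curves change only the constants. The converse is Theorem \ref{thm:lower}(i).
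\end{proof}

A feasible band follows by standard arguments. Let $\tilde\psi_{ij}$ be the score $\psi_j$ at observation $i$, computed with the pilots of the assignment that evaluates $i$, and centered by its full-sample mean. Let $\hat\sigma_j^2=n^{-1}\sum_i\tilde\psi_{ij}^2$. For i.i.d.\ standard normal $e_i$, let $\hat c_\tau$ be the conditional $(1-\tau)$-quantile of $\max_j|n^{-1/2}\sum_ie_i\tilde\psi_{ij}|/\hat\sigma_j$.

\begin{corollary}[Coverage of the band]\label{cor:band}
Under the conditions of Theorem \ref{thm:main}(ii) with $M$ fixed, suppose that $\delta\to0$, $L^5/n\to0$ and $\sqrt{nL}\,\Delta\to0$. Then
\[
\PP\big(|\hat\theta_j-\theta_{0j}|\le n^{-1/2}\hat\sigma_j\hat c_\tau\ \text{ for all } j\le p\big)\to1-\tau .
\]
\end{corollary}

The proof is in Appendix \ref{app:band}. As an illustration, take $q=1$, $\delta=1/n$, both curves of order $s^{-0.3}$, and $\log p=n^\beta$. The conditions hold for $\beta<1/5$. The product-rate term of block medians alone would require $\beta<1/8$.

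\section{Continua of Outcomes}\label{sec:cont}

We now observe i.i.d.\ copies of $(W,Y)$ and consider outcomes $Y_u=f_u(Y)$, $u\in\U$, for known functions $f_u$. There is one functional $m$. The targets are $\theta_{0u}=\E_P[m(W,\gamma_{0u})]$, with $\gamma_{0u}=\E_P[Y_u\mid W]$.

\begin{assumption}[Outcome class and rates]\label{ass:cont}
Assumptions \ref{ass:lin} and \ref{ass:curve} hold for the outcomes $Y_u$, $u\in\U$, with $q=1$, $\Rg(s)=As^{-a}$ and $\Ra(s)=As^{-b}$. For $0<z\le1$, the class $\{f_u\}$ contains a sup-norm $z$-net with at most $\exp(Az^{-v})$ elements. The exponents $a,b,v$ are positive and satisfy
\[
b\le1/2,\qquad a(2+v)\le1,\qquad v(1+2a)<2 .
\]
\end{assumption}

The last two inequalities hold whenever $v\le1$ and $a\le1/3$. The entropy condition concerns only the outcomes. It places no restriction on the learners or on how their fits vary with $u$.

\begin{example}[Welfare comparisons]
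Let $Y\in[0,1]$ be income, and let $f_u$ range over all $1$-Lipschitz utility functions bounded by $1$. Then $v=1$. A uniform band covers the effect of the treatment on every such welfare criterion at once.
\end{example}

Take an $n^{-a}$-net $f_1,\dots,f_p$ with $\log p\le An^{av}$, and let $j(u)$ index a net point nearest to $f_u$. Run Steps 1--3 on the net with $\delta=1/n$. Define $\hat\theta_u$ as the average, over the three assignments, of
\[
\EN\big[m(W,\tilde\gamma_{j(u)})+\hat\alpha(W)(Y_u-\tilde\gamma_{j(u)}(W))\big].
\]
The oracle score $\psi_u$ and the oracle estimator $\bar\theta_u$ are defined as before.

\begin{theorem}\label{thm:cont}
Under Assumption \ref{ass:cont} there are positive constants $C,c,n_0$, depending only on $(M,A,a,b,v)$, such that for $n\ge n_0$, with probability at least $1-2/n$,
\[
\sup_{u\in\U}\sqrt n\,|\hat\theta_u-\bar\theta_u|\le C\Big\{\sqrt n\Big(\frac{\log n}{n}\Big)^{a+b}+n^{-c}\Big\}.
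\]
If $a+b>1/2$, then $\sup_u|\hat\theta_u-\theta_{0u}|=O_P(n^{-1/2})$, uniformly over problems with these constants. For a fixed such problem, $\sqrt n(\hat\theta_u-\theta_{0u})_{u\in\U}$ converges weakly in $\ell^\infty(\U)$ to the centered Gaussian process with the covariance of $(\psi_u)_{u\in\U}$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:cont}. Although $\log p$ may be a power of $n$, the net does not affect the bound on $\Delta_1$. The restrictions on $a$ and $v$ control $\Delta_2$ and the discretization error.
\end{proof}

The inequality $a+b>1/2$ is the familiar condition for one parameter. It is not enough for separable estimators.

\begin{proposition}\label{prop:sep}
Let $a,b,v$ be as in Assumption \ref{ass:cont}. For every $n$ there are an outcome class, learners and a family $\mathcal P$, satisfying that assumption with $M=3$ and $A=4$, such that every separable estimator obeys
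\[
\sup_{P\in\mathcal P}\PP_P\Big(\sup_u|\check\theta_u-\theta_{0u}|\ge c\,n^{-b-a/(1+av)}\Big)\ge\frac13
\]
for an absolute constant $c>0$.
\end{proposition}

\begin{proof}
Let $z=n^{-a/(1+av)}$ and $p=\lfloor\exp(z^{-v})\rfloor\ge2$, so that $z^{-v}/2\le\log p\le z^{-v}\le n$. Use the construction for Theorem \ref{thm:lower}(ii), which needs only $\log p\le n$, with the curves $1\wedge s^{-a}$ and $1\wedge s^{-b}$. Since $\Rg(n/\log p)\in[z/2,z]$, it gives the stated error. The outcomes are the $p$ coordinate maps on $[-z,z]^p$. At scales $z'\ge2z$ a single element forms a net. At scales $z'<2z$ we have $\log p\le z^{-v}\le4(z')^{-v}$, because $v<2$.
\end{proof}

For instance, let $v=1$ and $a=b=0.27$. Our estimator is uniformly $\sqrt n$-consistent and equivalent to the oracle. The worst-case error of every separable estimator is at least of order $n^{-0.483}$.

\section{Conclusions}

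Joint inference with DML does not require that all regressions attain their best rate at the same time. For bounded problems with regular learning curves, bounds in expectation for one outcome at a time are enough. The number of outcomes then enters the sampling error, while the product-rate term depends only on the number of treatments. Achieving this requires the outcomes to share in the construction of the weights.

Several questions remain. We have not treated heavy tails, weak overlap or nonlinear moment conditions. We do not know whether the iterated logarithm at $a=1/2$ or the restrictions on $(a,v)$ in Assumption \ref{ass:cont} are necessary. The numerical constants in the estimator were chosen for the proofs, and its practical performance has yet to be studied.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix one assignment of roles to folds. The definitions give $L\ge5$, $L\le2^K\ell\le2L$, $x_K\ge1$, $T\le2\ell S\le8L$, and
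\begin{equation}\label{eq:Tpi}
\frac{2^k\ell}{(k+1)^2}\le T\pi_k\le\frac{2\cdot2^k\ell}{(k+1)^2}.
\end{equation}

\paragraph{Removing the redraws}
Consider an ideal experiment in which the direction fold is infinite and the levels are never redrawn. There the pairs $(k_t,B_t)$ are i.i.d. Since $s_k\le2x_k$,
\[
\E\sum_ts_{k_t}\le\frac N4\sum_{k\ge0}(k+1)^{-2}<\frac N2 .
\]
Hence the event $\sum_ts_{k_t}\le N$ has probability at least $1/2$. It depends only on the levels, and the actual procedure has the law of the ideal one conditioned on it. We therefore work in the ideal experiment and double the failure probability at the end.

\paragraph{Decomposition}
Fix a functional $m$, with representer $\alpha_0$ and index set $J$. Let $\xi(f)=\EN[m(W,f)-\alpha_0(W)f(W)]$. For $j\in J$, the difference between \eqref{eq:est} and $\EN[\psi_j]$ equals
\begin{equation}\label{eq:dec}
\underbrace{\xi(\tilde\gamma_j-\gamma_{0j})}_{\mathrm I_j}+\underbrace{\EN[(\hat\alpha-\alpha_0)(Y_j-\gamma_{0j})]}_{\mathrm{II}_j}+\underbrace{\langle\hat\alpha-\alpha_0,\gamma_{0j}-\tilde\gamma_j\rangle_N}_{\mathrm{III}_j}.
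\end{equation}
For a fit $\check\gamma_j$ from $s_k$ observations, define the deterministic functions
\[
\mu_{jk}(w)=\E[\check\gamma_j(w)],\qquad \nu_{jk}(w)=\big\{\E[(\check\gamma_j(w)-\gamma_{0j}(w))^2]\big\}^{1/2}.
\]
Then $|\mu_{jk}-\gamma_{0j}|\le\nu_{jk}\le2$. By Fubini's theorem, $\|\nu_{jk}\|_{P,2}\le\Rg(x_k)$.

\paragraph{Concentration events}
All failure probabilities below are summed over the distinct functionals.

The pilot blocks contain at least $x_0$ observations for $\tilde\alpha$, and at least $x_K$ for $\tilde\gamma_j$. By Lemma \ref{lem:median}, outside an event of probability $qe^{-\ell}+pe^{-L}$,
\begin{equation}\label{eq:pilot}
\|\tilde\alpha-\alpha_0\|_{P,2}\le7\Ra(x_0),\qquad\max_j\|\tilde\gamma_j-\gamma_{0j}\|_{P,2}\le7\Rg(x_K).
\end{equation}

The functions $h_{tj}$ are bounded by $2$ and independent of the evaluation fold. By Lemma \ref{lem:conc}, outside an event of probability $3Tpe^{-2L}\le pe^{-L}$, all of them satisfy
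\[
|\xi(h_{tj})|\le4M\eps(\|h_{tj}\|_N+4\eps)+3M\eps^2\le\lambda(\|h_{tj}\|_N+\eps).
\]
By linearity of $\xi$, the events
\begin{equation}\label{eq:Et}
\mathcal E_t=\Big\{\max_{j\in J}|\xi(\phi_{tj})|\le\lambda\Big\},\qquad t=1,\dots,T,
\end{equation}
then all hold.

Next apply Lemma \ref{lem:conc} to $\nu_{jk}$, $\tilde\gamma_j-\gamma_{0j}$ and $\tilde\alpha-\alpha_0$. Together with \eqref{eq:pilot}, it gives, for all $j$ and $k$,
\begin{equation}\label{eq:emp}
\begin{gathered}
\|\nu_{jk}\|_N\le\Rg(x_k)+4\eps,\qquad\|\tilde\gamma_j-\gamma_{0j}\|_N\le7\Rg(x_K)+4\eps,\\
r:=\|\tilde\alpha-\alpha_0\|_N\le7\Ra(x_0)+4M\eps,\qquad|\mathrm I_j|\le28M\eps\Rg(x_K)+3M\eps^2 .
\end{gathered}
\end{equation}
The weights $\hat\alpha$ depend on the evaluation fold only through its $W_i$. Conditionally on these, the other folds and all randomization, Hoeffding's inequality gives
\begin{equation}\label{eq:II}
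|\mathrm{II}_j|\le2\eps\|\hat\alpha-\alpha_0\|_N
\end{equation}
except with probability $2e^{-2L}$. The additional failure probability for \eqref{eq:emp} and \eqref{eq:II} is at most $(K+7)pe^{-2L}\le pe^{-L}$.

\paragraph{Realized progress}
Let $d_t=\alpha_0-\alpha^{(t)}$ and $b_{tj}=\langle d_{t-1},\phi_{tj}\rangle_N$, so that $c_{tj}=b_{tj}+\xi(\phi_{tj})$. On $\mathcal E_t$,
\[
\eta_tb_{tj_t}\ge|\eta_t|(|c_{tj_t}|-\lambda)=\eta_t^2,\qquad\max_{j\in J}|b_{tj}|\le|\eta_t|+2\lambda .
\]
Put $G_t=(\max_{j\in J}|b_{tj}|-2\lambda)_+^2$. Because $\|\phi_{tj}\|_N\le1$, on $\mathcal E_t$ we have
\begin{equation}\label{eq:energy}
\|d_t\|_N^2\le\|d_{t-1}\|_N^2-2\eta_tb_{tj_t}+\eta_t^2\le\|d_{t-1}\|_N^2-\eta_t^2\le\|d_{t-1}\|_N^2-G_t .
\end{equation}
Thus, when all the events \eqref{eq:Et} hold,
\begin{equation}\label{eq:total}
\sum_{t=1}^TG_t\le r^2,\qquad\|\hat\alpha-\alpha_0\|_N\le r .
\end{equation}

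\paragraph{Expected progress}
Condition on the pilots and the evaluation fold. Let $\E_k$ denote expectation over a fresh block of level $k$ and its fits, which produce directions $h_j$ and $\phi_j$. For any function $d$, define
\[
\Phi_k(d)=\E_k\Big[\Big(\max_{j\in J}|\langle d,\phi_j\rangle_N|-2\lambda\Big)_+^2\Big].
\]
Let $\mathcal F_t$ be the information after $t$ rounds. Then $\E[G_t\mid\mathcal F_{t-1}]=\sum_k\pi_k\Phi_k(d_{t-1})$.

Let $G_t'=G_t\mathbf 1\{\mathcal E_1\cap\dots\cap\mathcal E_{t-1}\}$. The indicator is $\mathcal F_{t-1}$-measurable, and \eqref{eq:energy} implies $0\le G_t'\le r^2$. Suppose $r>0$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process
\[
\exp\Big(r^{-2}\sum_{i\le t}\big\{\tfrac12\E[G_i'\mid\mathcal F_{i-1}]-G_i'\big\}\Big)
\]
is a supermartingale starting at $1$. It exceeds $e^\ell$ at time $T$ with probability at most $e^{-\ell}$. Over all functionals this costs a further $qe^{-\ell}$. Outside that event, \eqref{eq:Et} and \eqref{eq:total} give
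\begin{equation}\label{eq:pred}
\sum_{t=1}^T\sum_{k=0}^K\pi_k\Phi_k(d_{t-1})\le2(1+\ell)r^2\le4\ell r^2 .
\end{equation}
If $r=0$, then \eqref{eq:energy} gives $\|d_t\|_N=0$ for all $t$, and \eqref{eq:pred} is immediate.

\paragraph{Bound on $\mathrm{III}_j$}
On the events above, the rest of the argument is deterministic. It therefore holds for every $j\in J$ at once. By Minkowski's inequality and \eqref{eq:emp},
\[
\big\{\E_k(\|h_j\|_N+\eps)^2\big\}^{1/2}\le\rho_k:=8\Rg(x_{(k+1)\wedge K})+9\eps .
\]
Hence, by Cauchy--Schwarz, for every $d$,
\begin{equation}\label{eq:key}
|\langle d,\E_kh_j\rangle_N|\le\E_k\big[|\langle d,\phi_j\rangle_N|\,(\|h_j\|_N+\eps)\big]\le\big(\Phi_k(d)^{1/2}+2\lambda\big)\rho_k .
\end{equation}
We have $\E_kh_j=\mu_{jk}-\mu_{j,k+1}$ for $k<K$, and $\E_Kh_j=\mu_{jK}-\tilde\gamma_j$. So $\sum_k\E_kh_j=\mu_{j0}-\tilde\gamma_j$. Also $\alpha_0-\hat\alpha=T^{-1}\sum_td_{t-1}$. Sum \eqref{eq:key} over $k$, average over $d=d_0,\dots,d_{T-1}$, and apply Cauchy--Schwarz again:
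\begin{align*}
|\langle\hat\alpha-\alpha_0,\mu_{j0}-\tilde\gamma_j\rangle_N|
&\le\Big(\sum_{t,k}\pi_k\Phi_k(d_{t-1})\Big)^{1/2}\Big(\sum_k\frac{\rho_k^2}{T\pi_k}\Big)^{1/2}+2\lambda\sum_k\rho_k\\
&\le2r\Big(\sum_k\frac{(k+1)^2}{2^k}\rho_k^2\Big)^{1/2}+2\lambda(K+1)\rho_K .
\end{align*}
The second line uses \eqref{eq:Tpi} and \eqref{eq:pred}. The weights $(k+1)^22^{-k}$ sum to at most $12$, and each is at most twice the next. The last square root is therefore $\lesssim\Rb+\eps$. Finally,
\[
|\langle\hat\alpha-\alpha_0,\gamma_{0j}-\mu_{j0}\rangle_N|\le r\|\nu_{j0}\|_N\le r(\Rb+4\eps).
\]
It follows that
\[
|\mathrm{III}_j|\lesssim r(\Rb+\eps)+(K+1)\eps(\Rg(x_K)+\eps).
\]

Now $r\lesssim\Ra(x_0)+\eps$ and $\Rb\lesssim\Rg(x_K)$. With \eqref{eq:emp}, \eqref{eq:II} and \eqref{eq:total}, this bounds all three terms of \eqref{eq:dec} by $C\Delta$. The total failure probability is at most $2qe^{-\ell}+3pe^{-L}\le\delta/6$. Doubling it and summing over the three assignments proves (i).

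\paragraph{Normal approximation}
The standardized scores $(\psi_j-\theta_{0j})/\sigma_j$ are bounded by $4M^2$. By Lemma \ref{lem:gauss}(i), the oracle statistic is within Kolmogorov distance $CgL/\sqrt n$ of $\max_j|Z_j|$. By part (i) of the theorem, the actual statistic differs from the oracle statistic by at most $C\sqrt n\Delta$, except with probability $\delta$. Lemma \ref{lem:gauss}(ii) converts this into an additional error $Cg\sqrt n\Delta+\delta$, since $g\ge\sqrt{2/\pi}$. As $\Delta\ge\eps^2\ge L/n$, this proves (ii).

\paragraph{Regular curves}
We have $\Rg(x_k)\le2^{ak}\Rg(x_0)$, and $\sum_k(k+1)^22^{(2a-1)k}<\infty$. Since $x_0=n/(48\ell)$, each curve at $x_0$ is at most $\sqrt{48}$ times its value at $n/\ell$. This proves (iii).\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\paragraph{A basic problem}
Fix $\kappa\in(0,1/4]$ and $r\in(0,1]$, and let $\rho=\Rg(1/\kappa)$. Let $X$ be uniform on $\{\pm1,\dots,\pm10n^2\}$. The unknowns are a sign $\omega$ and an odd function $\chi$ from this set to $\{-1,1\}$. Put
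\[
\PP(D=1\mid X)=\frac{1+r\chi(X)/4}{2},\qquad\gamma_0(D,X)=\frac{\omega\rho}{4}\,D\Big(\chi(X)-\frac r4\Big).
\]
Fix an injective map $\iota$ from the finitely many pairs $(\chi,\omega)$ into $(1/2,1)$. Independently of $(D,X)$, call an observation \emph{revealing} with probability $\kappa$. Set $U=\iota(\chi,\omega)$ if it is revealing, and $U=1$ otherwise. Let $Y=\rho UV$, where $V\in\{-1,1\}$ has conditional mean $\gamma_0(D,X)/(\rho U)\in[-1,1]$. Then $|Y|\le\rho$ and $\E[Y\mid D,X]=\gamma_0$. Since $\chi$ is odd, the ATE is
\[
\theta_0=-\omega\rho r/16 .
\]
The propensity score lies in $[3/8,5/8]$, so Assumption \ref{ass:lin} holds with $M=3$. Moreover, $|\alpha_0-2(2D-1)|\le r$.

If its sample contains a revealing observation, the regression learner decodes $(\chi,\omega)$ from $|Y|$ and returns $\gamma_0$. Otherwise it returns $0$. Its mean squared error is at most
\begin{equation}\label{eq:lc}
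\rho^2e^{-s\kappa}\le\rho^2\min\{1,(s\kappa)^{-1}\}\le\Rg(s)^2,
\end{equation}
because $\Rg$ is nonincreasing and $s\Rg(s)^2$ is nondecreasing.

Give $(\chi,\omega)$ the uniform prior. Call a sample \emph{blind} if it has no revealing observation and the $|X_i|$ are distinct. This has probability at least $0.95(1-\kappa)^n\ge0.95e^{-2n\kappa}$. Given the $X_i$ and blindness, the $\chi(X_i)$ are independent fair signs. After averaging over them, the pairs $(D_i,V_i)$ are i.i.d., with $\PP(D=1)=1/2$, $\E[V(1-D)]=0$, and
\[
\E[VD]=\frac\omega8\,\E\Big[\Big(1+\frac{r\chi}4\Big)\Big(\chi-\frac r4\Big)\Big]=0 .
\]
So a blind sample is independent of $\omega$.

\paragraph{Part (i), product term}
Take $\kappa=\log(q/\delta)/(4n)$ and $r=\Ra(1/\kappa)$. Form $q$ independent copies of the basic problem, each with its own treatment, covariate and unknowns. The other $p-q$ outcomes are zero and use the first functional. Each representer learner returns the truth after a revealing observation of its copy, and $2(2D-1)$ otherwise. The argument for \eqref{eq:lc} shows that it satisfies Assumption \ref{ass:curve}.

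An estimator with maximal error below $\rho r/16$ recovers all $q$ signs. Each copy is blind with probability $\beta\ge0.95\sqrt{\delta/q}$. The posterior is a product over copies, so the Bayes probability of missing some sign is at least
\[
1-(1-\beta/2)^q\ge1-\exp(-0.47\sqrt\delta)\ge\delta\qquad(\delta\le1/8).
\]
By regularity, $\rho r$ is at least one quarter of the product term in $\mathfrak r$.

\paragraph{Part (i), sampling term}
Let $D$ be a fair coin. Let $X_1,\dots,X_p$ be signs, independent of each other and of $D$, with means $\omega_jt$, where $t^2=\log(p/\delta)/(12n)$. Put $Y_j=DX_j$. All nuisance functions are known, so the learners can be exact, and $\theta_{0j}=\omega_jt$.

The Kullback--Leibler divergence between the two laws of $X_j$ is at most $3t^2$. By the Bretagnolle--Huber inequality, the Bayes error for one uniform sign is at least $e^{-3nt^2}/4=(\delta/p)^{1/4}/4$. By independence, some sign is missed with probability at least $1-\exp(-\delta^{1/4}/4)\ge\delta$. Part (i) follows by choosing whichever of the two families gives the larger error.

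\paragraph{Part (ii)}
Here we need only $p\ge2$ and $\log p\le n$. Take $\kappa=\log p/(4n)$ and $r=\Ra(n)$. Use a single $(X,D,\chi)$. Give each outcome its own sign $\omega_j$ and its own revealing indicators, all independent, and draw the outcomes conditionally independently. The representer learner always returns $2(2D-1)$. Its error is at most $r\le\Ra(s)$ for $s\le n$.

Each outcome has no revealing observation with probability at least $p^{-1/2}$. So such an outcome exists with probability at least $1-e^{-\sqrt p}>3/4$. Let $j^*$ be the first one, which is a function of the revealing indicators alone. Condition on these indicators and on covariates with distinct $|X_i|$. Then $(D_i,Y_{ij^*})_{i\le n}$ is independent of $\omega_{j^*}$. A separable estimator therefore errs by at least $\rho r/16$ at $j^*$ with conditional probability at least $1/2$. The unconditional probability is at least $\frac12\cdot\frac34\cdot0.95>\frac13$. Finally, $\frac12\Rg(n/\log p)\le\rho\le\Rg(n/\log p)$.\qed

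\subsection{Proof of Corollary \ref{cor:band}}\label{app:band}

Let $\zeta=\Ra(x_0)+\Rg(x_K)+\eps$. Then $L\zeta\le\sqrt{nL}\,\Delta\to0$. By Assumption \ref{ass:lin}, \eqref{eq:pilot} and Lemma \ref{lem:conc}(i), the pilot scores differ from the oracle scores by $O_P(\zeta)$ in empirical $L^2$ norm, uniformly in $j$. Centering does not increase this distance. By Hoeffding's inequality, the sample covariance matrix of the oracle scores has maximal entrywise error $O_P(\eps)$. Hence $\max_j|\hat\sigma_j/\sigma_j-1|=O_P(\zeta)$.

Replace $\hat\sigma_j$ by $\sigma_j$ in the sup-$t$-statistic and in the multiplier statistic. In the latter, also replace the pilot scores by the centered oracle scores. By Theorem \ref{thm:main}(ii) and the Gaussian maximal inequality, each statistic changes by $O_P(\zeta\sqrt L)=o_P(L^{-1/2})$.

After these replacements, the sup-$t$-statistic is within Kolmogorov distance $o(1)$ of $\max_j|Z_j|$, by Theorem \ref{thm:main}(ii). The multiplier statistic is conditionally within $O_P(L\sqrt\eps)=o_P(1)$ of it, by Lemma \ref{lem:gauss}(iii). Lemma \ref{lem:gauss}(ii) shows that the replacements do not affect either conclusion. With probability tending to one, $\hat c_\tau$ therefore lies between the $(1-\tau-o(1))$- and $(1-\tau+o(1))$-quantiles of $\max_j|Z_j|$. The claim follows.\qed

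\subsection{Proof of Theorem \ref{thm:cont}}\label{app:cont}

Constants now depend on $(M,A,a,b,v)$. The restrictions imply $a<1/2$, $v<2$ and $av<1/2$. We have $\ell\asymp\log n$, $L\lesssim n^{av}$ and $K+1\lesssim\log n$. So $n\ge96L$ for large $n$, and $\eps\lesssim n^{(av-1)/2}\le n^{-a}$.

\paragraph{On the net}
Since $a<1/2$, we have $\Rb\lesssim(\ell/n)^a$. Hence $\Delta_1+\eps\Ra(x_0)\lesssim(\log n/n)^{a+b}$. The rest of $\sqrt n\Delta_2$ is at most a constant times
\[
\log n\,\Big\{\sqrt L\,(L/n)^a+L/\sqrt n\Big\}\lesssim\log n\,\Big\{n^{a[v(1+2a)-2]/2}+n^{av-1/2}\Big\}.
\]
Both exponents are negative. Theorem \ref{thm:main}(i) thus gives the claimed bound on the net, with probability at least $1-1/n$.

\paragraph{Off the net}
Write $j=j(u)$. The difference $(\hat\theta_u-\bar\theta_u)-(\hat\theta_j-\bar\theta_j)$ is the average over assignments of
\[
\EN[(\hat\alpha-\alpha_0)(Y_u-Y_j)]-\xi(\gamma_{0u}-\gamma_{0j}).
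\]
On the event already used, \eqref{eq:emp} and \eqref{eq:total} bound the first term by $C(\Ra(x_0)+\eps)n^{-a}$. This is of the required order, because $\sqrt n\,\eps n^{-a}\lesssim n^{-a(1-v/2)}$.

Conditional expectation contracts the sup norm. By Hoeffding's inequality, the process $u\mapsto\sqrt N\xi(\gamma_{0u})$ therefore has sub-Gaussian increments for the metric $2M\|f_u-f_{u'}\|_\infty$. Apply Lemma \ref{lem:dudley} with $x=L$ to the ball of radius $n^{-a}$ around each net point, in each assignment. Outside an event of probability $6pe^{-L}\le1/n$,
\[
\sup_u\sqrt N\,|\xi(\gamma_{0u}-\gamma_{0j(u)})|\lesssim\int_0^{2n^{-a}}z^{-v/2}\,dz+n^{-a}\sqrt L\lesssim n^{-a(1-v/2)} .
\]
This proves the finite-sample bound.

\paragraph{The oracle process}
We have $\|\psi_u-\psi_{u'}\|_\infty\le3M\|f_u-f_{u'}\|_\infty$. The oracle scores thus form a bounded class with sup-norm entropy $O(z^{-v})$, where $v<2$. Lemma \ref{lem:dudley} gives $\sup_u|\bar\theta_u-\theta_{0u}|=O_P(n^{-1/2})$, uniformly over problems. The bracketing entropy integral is finite, so the class is also $P$-Donsker. When $a+b>1/2$, the finite-sample bound transfers both conclusions to $\hat\theta$.\qed

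\section{Auxiliary Results}

\begin{lemma}[Pointwise median]\label{lem:median}
Let $B=8x$ for a positive integer $x$. Let $f_1,\dots,f_B$ be independent random functions with $\E\|f_i-f_0\|_{P,2}^2\le R^2$. With probability at least $1-e^{-x}$, their pointwise median $\tilde f$ satisfies $\|\tilde f-f_0\|_{P,2}\le7R$.
\end{lemma}

\begin{proof}
Call $i$ good if $\|f_i-f_0\|_{P,2}^2\le8R^2$. By the Markov and Hoeffding inequalities, the number $G$ of good indices is at least $5B/8$ with probability at least $1-e^{-B/8}$. At each $w$, at least $B/2$ indices satisfy $|f_i(w)-f_0(w)|\ge|\tilde f(w)-f_0(w)|$, and at least $G-B/2$ of these are good. Hence $(G-B/2)\|\tilde f-f_0\|_{P,2}^2\le8GR^2$. This gives $\|\tilde f-f_0\|^2_{P,2}\le40R^2$.
\end{proof}

\begin{lemma}[Concentration on the evaluation fold]\label{lem:conc}
Let $f$ be a fixed function with $\|f\|_\infty\le B$.
\begin{enumerate}[(i)]
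\item Each of $\|f\|_N\le\|f\|_{P,2}+2B\eps$ and $\|f\|_{P,2}\le\|f\|_N+2B\eps$ fails with probability at most $e^{-2L}$.
\item If $B=2$ and Assumption \ref{ass:lin} holds, then $|\xi(f)|\le4M\eps\|f\|_{P,2}+3M\eps^2$ with probability at least $1-2e^{-2L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider an average of $N$ i.i.d.\ centered variables, bounded by $c$ and with standard deviation at most $\sigma$. By Bernstein's inequality \citep[Theorem 2.10]{blm}, it exceeds $2\sigma\eps+2c\eps^2/3$ with probability at most $e^{-2L}$. For (ii), apply this to both signs, with $\sigma=2M\|f\|_{P,2}$ and $c=4M$. For the first bound in (i), apply it to $f^2-\E_Pf^2$, with $\sigma=B\|f\|_{P,2}$ and $c=B^2$. For the second, use the lower-tail bound for nonnegative variables, which follows from $e^{-y}\le1-y+y^2/2$ for $y\ge0$. It gives $\|f\|_N^2\ge\|f\|_{P,2}^2-2B\eps\|f\|_{P,2}$ except with probability $e^{-2L}$.
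\end{proof}

\begin{lemma}[Gaussian approximation, anti-concentration and comparison]\label{lem:gauss}
Let $Z\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, where $\Sigma$ has unit diagonal, and let $g=\E\max_j|Z_j|$. The constants $C$ below are absolute.
\begin{enumerate}[(i)]
\item \citep[Corollary 1]{cckk26} Let $X_i$ be i.i.d.\ and centered, with covariance $\Sigma$ and coordinates bounded by $B$. For every rectangle $E$,
\[
\Big|\PP\Big(n^{-1/2}\sum_{i\le n}X_i\in E\Big)-\PP(Z\in E)\Big|\le CBg\log(ep)/\sqrt n .
\]
\item \citep[Corollary 2.1]{cck14} For all $t$ and $z>0$, $\PP(|\max_j|Z_j|-t|\le z)\le4z(g+1)$.
\item \citep[Proposition 2.1]{cckk22} If $Z'\sim\mathcal N(0,\Sigma')$, the Kolmogorov distance between $\max_j|Z_j|$ and $\max_j|Z_j'|$ is at most $C\log(2p)\max_{j,k}|\Sigma_{jk}-\Sigma'_{jk}|^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Dudley's tail bound, Theorem 8.1.6 of \citealp{vershynin}]\label{lem:dudley}
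Let $(X_u)$ be a separable process with $\|X_u-X_{u'}\|_{\psi_2}\le d(u,u')$, indexed by a set with diameter $D$ and log covering numbers $H(z)$. For an absolute constant $C$ and every $x>0$, with probability at least $1-2e^{-x}$,
\[
\sup_{u,u'}|X_u-X_{u'}|\le C\Big(\int_0^D\sqrt{H(z)}\,dz+D\sqrt x\Big).
\]
\end{lemma}

\end{document}
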